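\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotex}{{\frac{d}{dt}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bT}{{\mathbf T}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\fs}{{\mathfrak s}}
\newcommand{\fm}{{\mathfrak m}}

\title{\LARGE \bf IMU Preintegration with Position-Dependent Gravity: Exact Formulas for Affine Fields and Nearly Optimal Size for Planetary Fields}
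\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrau and Bonnabel showed that on a rotating Earth with uniform gravity, nine numbers computed from the outputs of an inertial measurement unit (IMU) determine exactly how any initial orientation, velocity and position evolve. We study the same question when gravity derives from an analytic potential. We consider bias-free bounded signals in continuous time, a fixed horizon, a compact set of initial states with non-empty interior, and preintegrated quantities that depend continuously on the signals. Exact preintegration is then possible if and only if gravity is an affine function of position. In that case we give explicit formulas with the least possible number of quantities, which is at most 57. For the exterior field of a planet, we show that the least number of quantities that ensures accuracy $\eps$ is $(\log\frac1\eps)^{d+o(1)}$. The exponent $d$ is 6 for a spherically symmetric field, 8 for any other field that is symmetric about the spin axis, and 9 in the remaining cases.
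\end{abstract}

Preintegration replaces the inertial measurements collected between two keyframes by a short summary, from which the second state can be computed for any value of the first. It was introduced in \cite{lupton}, formulated on the rotation manifold in \cite{forster}, and related in \cite{linear} to the group affine dynamics of \cite{iekf}. Barrau and Bonnabel \cite[Proposition 3]{source} then proved that the usual nine quantities remain sufficient, with no approximation, when the Coriolis and centrifugal forces are included. Their result requires the gravity vector to be the same at all positions.

To our knowledge, later exact formulas share this restriction. In the journal version \cite[Remark 8]{brossard}, gravity is frozen over each interval and may be refreshed from the estimated position. Luo et al.\ \cite{luo} treat further reference frames, with the gravitation vector entering the global increment as a given quantity. The equivariant method of \cite{delama} improves the handling of biases on a flat Earth; see \cite{berkane} for a recent tutorial on Lie group methods. Cucci and Skaloud \cite{cucci} include a non-constant gravity model in a modified preintegration method, which they assess on an emulated flight. We know of no result saying which fields admit an exact summary, or how large a summary has to be in the other fields. Within the framework of Section \ref{sec1}, this paper answers both questions:
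\begin{itemize}
\item We extend the formulas of \cite{source} to an arbitrary constant gravity gradient on a rotating Earth, and we prove that no exact scheme uses fewer quantities than ours;
\item We prove that no other analytic potential admits exact preintegration with finitely many quantities, whether or not these form a group;
\item For every planetary field, we prove that the least number of quantities that gives accuracy $e^{-L}$ lies between $c(L/\log L)^d$ and $CL^d$ for large $L$, where $d\in\{6,8,9\}$ is read off the symmetries of the field.
\end{itemize}
The main difficulty is the lower bound in the last item. It determines the exponent $d$, and leaves open a factor $(\log L)^d$.

Several of our tools come from earlier work. The upper bound stores a Taylor expansion of the flow, as is done in astrodynamics with state transition tensors \cite{park}. The use of the Borsuk--Ulam theorem against continuous encoders is that of \cite{dhm}. Observation spaces are a standard object of nonlinear control \cite{wang}. The operation $f\mapsto|\nabla f|^2$ was used by Ocone \cite{ocone} to show that functions in finite-dimensional estimation algebras are quadratic, and Section \ref{sec:nonaffine} is in the same spirit. Poisson brackets of mechanical Hamiltonians are used in \cite{kps} to prove approximate controllability of Hamiltonian flows. Here we need to count the functions that such brackets produce in a planetary field, and to turn the count into an error bound.

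Section \ref{sec1} defines preintegration schemes and states the main theorem. Section \ref{sec2} gives the exact formulas. Section \ref{sec3} develops a general lower bound and applies it to non-affine fields. Section \ref{sec4} treats planetary fields.

\section{Preintegration schemes and their size}\label{sec1}

\subsection{IMU Equations with Position-Dependent Gravity}

An extended pose $\bT=(R,V,X)\in SE_2(3)$ consists of an orientation $R\in SO(3)$, a velocity $V\in\RR^3$ and a position $X\in\RR^3$. To measure errors we view it as a point of the Euclidean space $\RR^{15}$. Let $U$ be real analytic on a connected open set $\cD\subset\RR^3$ and let $g=\nabla U$. In a frame that rotates with the Earth at constant rate $\Omega\in\RR^3$, the motion obeys
\begin{equation}\label{nav}
\begin{aligned}
\dotex R_t&=-\Omega_\times R_t+R_t(\omega_t)_\times,\\
\dotex V_t&=g(X_t)+R_ta_t-2\Omega_\times V_t-\Omega_\times^2X_t,\qquad \dotex X_t=V_t,
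\end{aligned}
\end{equation}
where $\omega_t$ is the angular velocity, $a_t$ the specific acceleration, and $\xi_\times$ the matrix of the cross product with $\xi$. The model of \cite{source} is the case of constant $g$. We borrow from that paper the variable $V'=V+\Omega_\times X$, which satisfies
\begin{equation}\label{aux}
\dotex V'_t=g(X_t)+R_ta_t-\Omega_\times V'_t,\qquad \dotex X_t=V'_t-\Omega_\times X_t.
\end{equation}
We also borrow its formula for the orientation, in which gravity plays no role:
\begin{equation}\label{rot}
R_t=\Gamma_tR_0R^\upsilon_t,\qquad \Gamma_t=e^{-t\Omega_\times},\qquad \dotex R^\upsilon_t=R^\upsilon_t(\omega_t)_\times,\quad R^\upsilon_0=I_3.
\end{equation}

Throughout the paper we fix a horizon $\tau>0$, a compact set $\cK\subset SE_2(3)$ of initial states with non-empty interior, a vector $a^0\in\RR^3$ and bounds $\bar\omega,\bar a>0$. The set $\cU$ of admissible signals consists of the measurable $u=(\omega,a)$ on $[0,\tau]$ with $|\omega_t|\le\bar\omega$ and $|a_t-a^0|\le\bar a$, and carries the $L^\infty$ topology. We assume that for $\bT_0\in\cK$ and $u\in\cU$ the solution exists on $[0,\tau]$, and that all the positions $X_t$ lie in one compact subset of $\cD$. This holds for small $\tau$ whenever the initial positions are in $\cD$.

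\subsection{Main Result}

\begin{dfn}[Preintegration scheme]
A scheme of size $N$ and accuracy $\eps\ge0$ consists of a smooth manifold $\cM$ of dimension $N$, a continuous map $\Pi:\cU\to\cM$ and an arbitrary map $\Lambda:\cM\times\cK\to\RR^{15}$ such that the solution of \eqref{nav} satisfies
$$|\Lambda(\Pi(u),\bT_0)-\bT_\tau|\le\eps\qquad\text{for all }u\in\cU,\ \bT_0\in\cK.$$
We denote by $N(\eps)$ the least size of such a scheme, with $N(\eps)=\infty$ if there is none.
\end{dfn}
Some regularity of $\Pi$ is needed, since otherwise one real number could encode the whole signal. In this language, \cite[Proposition 3]{source} gives $N(0)\le9$ for constant $g$.

\begin{dfn}[Planetary field]
The field is planetary if $\cD$ has bounded complement, $U$ is harmonic, and $U(X)=\mu/|X|+O(|X|^{-3})$ at infinity for some $\mu>0$.
\end{dfn}
This covers the exterior field of any bounded body with its center of mass at the origin, and the truncations of its spherical harmonic expansion. The set
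$$\fs=\{\xi\in\RR^3\mid (\xi\times X)\cdot\nabla U(X)=0\text{ for all }X\in\cD\}$$
is a Lie subalgebra of $(\RR^3,\times)$, so it is $\{0\}$, a line, or $\RR^3$. We set
\begin{equation}\label{d}
d=\begin{cases}6&\text{if }\fs=\RR^3,\\ 8&\text{if $\fs$ is a line and }\Omega\in\fs,\\ 9&\text{otherwise.}\end{cases}
\end{equation}
For the rotating Earth, the point mass model has $d=6$, the $J_2$ model has $d=8$, and any model that depends on longitude has $d=9$. If $\Omega=0$, any axis of symmetry counts as a spin axis.

\begin{thm}\label{main}
Under the assumptions of this section, the following hold.
\begin{enumerate}
\item[(i)] If $g(X)=g_0+GX$, then $N(0)=3+3m$, where $m\in\{2,\dots,18\}$ is the integer defined from $G$ and $\Omega$ in Section \ref{sec2}. We have $N(0)=9$ if and only if $G$ is a multiple of $I_3$.
\item[(ii)] If $g$ is not affine, then $N(0)=\infty$ and $N(\eps)\to\infty$ as $\eps\to0$.
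\item[(iii)] If the field is planetary, there are $c,C>0$ such that for all small enough $\eps>0$
\begin{equation}\label{bounds}
\boxed{c\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)^{d}\le N(\eps)\le C\big(\log(1/\eps)\big)^{d}.}
\end{equation}
\end{enumerate}
\end{thm}
Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the fixed data $U,\Omega,\tau,\cK,\cU$ and on choices made once, such as that of a chart.

\section{IMU preintegration with gravity gradient}\label{sec2}

\subsection{An Exact Formula}

Let $g(X)=g_0+GX$. Stacking $V'$ and $X$ into $Z\in\RR^6$ turns \eqref{aux} into
\begin{equation}\label{lin}
\dotex Z_t=AZ_t+B_1(g_0+R_ta_t),\qquad A=\begin{pmatrix}-\Omega_\times&G\\ I_3&-\Omega_\times\end{pmatrix},\quad B_1=\begin{pmatrix}I_3\\0\end{pmatrix}.
\end{equation}
In general $G$ does not commute with $R_0$, so $R_0$ cannot simply be factored out of the response to $a$. We separate the two by means of the $6\times3$ matrices
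$$B_{j+1}=AB_j+B_j\Omega_\times,\qquad j\ge1.$$
Let $m\le18$ be the largest integer such that $B_1,\dots,B_m$ are linearly independent, and write $B_{m+1}=\sum_{j=1}^mb_jB_j$ with $b_j\in\RR$. Since $B_2=\binom{0}{I_3}$ and $B_3=\binom{G}{0}$, we have $m\ge2$, with equality exactly when $G$ is a multiple of $I_3$.

\begin{prop}[Preintegration with gravity gradient]\label{exact}
Define $\Delta^1_t,\dots,\Delta^m_t\in\RR^3$ by $\Delta_0^j=0$ and
\begin{equation}\label{delta}
\dotex\Delta^1_t=R^\upsilon_ta_t+b_1\Delta^m_t,\qquad \dotex\Delta^j_t=\Delta^{j-1}_t+b_j\Delta^m_t\quad(2\le j\le m).
\end{equation}
These vectors do not depend on the initial state. For $g(X)=g_0+GX$, the solution of \eqref{nav} is given by \eqref{rot} and
\begin{equation}\label{formula}
\boxed{Z_t=e^{tA}Z_0+\int_0^te^{sA}B_1g_0\,ds+\sum_{j=1}^mB_j\Gamma_tR_0\Delta^j_t.}
\end{equation}
\end{prop}

\paragraph{Proof}
The first two terms solve \eqref{lin} with $a=0$. Call $S_t$ the last sum. Then $S_0=0$, and \eqref{delta} and the definition of the $b_j$ give
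$$\dotex S_t=B_1\Gamma_tR_0R^\upsilon_ta_t+\sum_{j=1}^m(B_{j+1}-B_j\Omega_\times)\Gamma_tR_0\Delta^j_t=B_1R_ta_t+AS_t.\quad\blacksquare$$

For $G=0$ we have $m=2$ and $b_1=b_2=0$. Then $\Delta^1,\Delta^2$ are the usual velocity and position increments, and \eqref{formula} is the formula of \cite{source}. If $G$ commutes with $\Omega_\times$, then $B_{2j+1}=\binom{G^j}{0}$ and $B_{2j+2}=\binom{0}{G^j}$, so $m$ is twice the number of distinct eigenvalues of the symmetric matrix $G$.

\begin{rem}
If a general field satisfies $|g(X_s)-g_0-GX_s|\le\delta$ along the true trajectory, variation of constants shows that \eqref{formula} is in error by at most $\delta\int_0^t\norm{e^{sA}B_1}ds$. For a point mass Earth, within 10 km of a linearization point on the surface, $\delta$ is about $7\cdot10^{-5}\,\mathrm{m/s^2}$. With frozen gravity it is about $3\cdot10^{-2}\,\mathrm{m/s^2}$.
\end{rem}

\subsection{The Formula has Minimal Size}

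\paragraph{Proof of Theorem \ref{main}(i)}
Proposition \ref{exact} gives an exact scheme with $\cM=SO(3)\times\RR^{3m}$.

For the converse, we first note that the map $\bT_0\mapsto\bT_\tau$ on $\cK$ determines $R^\upsilon_\tau$ and all the $\Delta^j_\tau$. This is clear for $R^\upsilon_\tau$. If two signals give the same map, the differences $\delta^j$ of their vectors $\Delta^j_\tau$ satisfy $\sum_jB_jM\delta^j=0$ for $M$ in an open subset of $SO(3)$. By analyticity this holds on $SO(3)$, and by linearity on its span $\RR^{3\times3}$. Taking $M=vw^T$ gives $\sum_j(w^T\delta^j)B_j=0$ for all $w$, so all $\delta^j$ vanish.

For $\omega=0$, system \eqref{delta} consists of three copies of a controllable linear system in companion form. Hence there are bounded signals $v_1,\dots,v_{3m}$ whose responses at time $\tau$ form a basis of $\RR^{3m}$. Consider constant $\omega$ and $a=a^0+\sum_k\beta_kv_k$. The smooth map $(\omega,\beta)\mapsto(R^\upsilon_\tau,\Delta^1_\tau,\dots,\Delta^m_\tau)$ has a block triangular, invertible differential at $0$. It is therefore injective on a small ball of $\RR^{3+3m}$, on which the signals are admissible. For any exact scheme, $\Pi$ is then continuous and injective on this ball, and invariance of domain gives $N\ge3+3m$. $\blacksquare$

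\section{Lower bounds from the observation space}\label{sec3}

\subsection{IMU Equations in Hamiltonian Form}

Set $P_t=\Gamma_tR_0$, $y_t=P_t^TX_t$, $p_t=P_t^TV'_t$ and $W(P,y)=U(Py)$. Then \eqref{aux} becomes
\begin{equation}\label{ham}
\dotex P_t=-\Omega_\times P_t,\qquad\dotex y_t=p_t,\qquad\dotex p_t=\nabla_yW(P_t,y_t)+R^\upsilon_ta_t.
\end{equation}
We write $\zeta=(y,p)$ and $z=(P,\zeta)$, and identify $\bT_0$ with the initial value of $z$. The variable $z$ ranges over the connected manifold $\{Py\in\cD\}$. All our lower bounds use only signals with $\omega=0$, for which $R^\upsilon_t=I_3$.

For $\xi\in\RR^3$ let $\partial_\xi f=\frac{d}{ds}f(e^{-s\xi_\times}P,\zeta)|_{s=0}$. The drift of \eqref{ham} is the vector field
$$D=p\cdot\partial_y+\nabla_yW\cdot\partial_p+\partial_\Omega.$$
Fix four affinely independent vectors $\alpha^0,\dots,\alpha^3$ within distance $\bar a/2$ of $a^0$, and let $Y_j=D+\alpha^j\cdot\partial_p$. The $Y_j$ have the same linear span as $D,\partial_{p_1},\partial_{p_2},\partial_{p_3}$.

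\begin{dfn}[Observation space]
A word function of length $l\ge0$ is a function $Y_{j_1}\cdots Y_{j_l}y_i$, where $y_i$ is a component of $y$. The observation space $\cO$ is the linear span of the word functions.
\end{dfn}
It contains $y_i$, $p_i=Dy_i$, $1=\partial_{p_i}p_i$ and $\partial_{y_i}W=Dp_i$. We use the notation
$$\{f,h\}=\nabla_yf\cdot\nabla_ph-\nabla_pf\cdot\nabla_yh,\qquad f*h=\nabla_yf\cdot\nabla_yh.$$

\begin{lem}\label{bracket}
For each $f\in\cO$, the operator $\{f,\cdot\}$ is a linear combination of products of the $Y_j$. In particular $\cO$ is stable under the Poisson bracket. If $f,h$ do not depend on $p$, then $f*h=\{f,Dh\}$.
\end{lem}
\paragraph{Proof}
We have $\{y_i,\cdot\}=\partial_{p_i}$. Each $Y_j$ is the sum of a Hamiltonian vector field in $\zeta$ and of $\partial_\Omega$, which commutes with $\partial_y$ and $\partial_p$. So $Y_j$ is a derivation of the bracket, that is, $\{Y_jf,\cdot\}=Y_j\{f,\cdot\}-\{f,Y_j\,\cdot\}$. The first claim follows by induction on the length. The last one follows from $\nabla_p(Dh)=\nabla_yh$. $\blacksquare$

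\subsection{From Independent Functions to an Error Bound}\label{sec:rich}

We need two tools. The first is the following form of the two-constants theorem \cite[Section 4.3]{ransford}. Let $0<r_1<r_2$ and let $I\subset(-r_2,r_2)$ be a compact interval of positive length. There is $c\in(0,1]$ such that every $F$ that is holomorphic and bounded by $1$ on $\{|\lambda|<r_2\}$ satisfies
\begin{equation}\label{two}
\max_{|\lambda|\le r_1}|F(\lambda)|\le\big(\max_I|F|\big)^c.
\end{equation}
The second is linear algebra.

\begin{lem}\label{half}
Let $n$ be even and let $h_1,\dots,h_n$ belong to a real seminormed space. Assume that $\norm{h_j}\le M$ and that each $h_j$ is at distance at least $\eta>0$ from the span of its predecessors. Put $\eta'=\eta^2/(n^2M)$. Then:
\begin{enumerate}
\item[(a)] on some subspace $E\subset\RR^n$ of dimension $n/2$ we have $\norm{\sum_j\beta_jh_j}\ge\eta'\sum_j|\beta_j|$;
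\item[(b)] for every subspace $\cV$ of dimension less than $n/2$, some $h_j$ is at distance at least $\eta'$ from $\cV$.
\end{enumerate}
\end{lem}
\paragraph{Proof}
The Hahn--Banach theorem gives linear forms with $|\ell_j|\le\norm{\cdot}$, $\ell_j(h_j)\ge\eta$ and $\ell_j(h_k)=0$ for $k<j$. The triangular matrix $L=(\ell_j(h_k))_{jk}$ has determinant at least $\eta^n$ and operator norm at most $nM$. Its $(n/2)$-th largest singular value $\sigma$ therefore satisfies $\eta^n\le(nM\sigma)^{n/2}$, that is, $\sigma/n\ge\eta'$.

Let $E$ be spanned by the first $n/2$ right singular vectors. For $\beta\in E$ we have $\norm{\sum\beta_jh_j}\ge|L\beta|_\infty\ge\sigma|\beta|_1/n$, which is (a). The span of the first $n/2$ left singular vectors contains a vector $\lambda$ with $|\lambda|_1=1$ such that $\ell=\sum\lambda_j\ell_j$ vanishes on $\cV$. Then $|\ell|\le\norm{\cdot}$ and $\max_k|\ell(h_k)|=|L^T\lambda|_\infty\ge\sigma/n$, which gives (b). $\blacksquare$

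\medskip
Fix an interior point $z_*=(P_*,y_*,p_*)$ of $\cK$. Near it we use analytic coordinates on $SO(3)$ centered at $P_*$, together with $q=y-y_*$ and $\pi=p-p_*$. Let $Q_j\subset\mathbb C^9$ be the closed polydisc of radius $jr$ in these coordinates. We choose $r>0$ so small that the vector fields $Y_0,\dots,Y_3$ are holomorphic near $Q_4$ and the real points of $Q_4$ lie in $\cK$. We then choose $0<\tau_0\le\min(1,\tau/2)$ such that any composition of their flows, with complex times whose moduli sum to at most $2\tau_0$, is defined near $Q_3$ and moves each coordinate by at most $r$. By Gronwall's lemma these compositions have uniformly bounded derivatives on $Q_3$. We use the seminorms
$$\norm{h}_j=\max_{Q_j}|\nabla_\zeta h|.$$

\begin{dfn}[Richness]
The system is $(n,l,\eta)$-rich at $z_*$ if the following holds. For every real vector space $\cV$ of dimension less than $n$, made of functions that are holomorphic near $Q_1$ and real at real points, some word function of length at most $l$ is at $\norm{\cdot}_1$-distance at least $\eta$ from $\cV$.
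\end{dfn}

\begin{prop}[Error bound]\label{error}
There is a constant $C$ with the following property. If the system is $(n,l,\eta)$-rich at $z_*$, where $n$ is a positive multiple of $4$, $l\ge1$ and $0<\eta\le1$, then every scheme of size $N<n/4$ has accuracy
\begin{equation}\label{form}
\eps\ge\left(\frac{\eta}{(Cnl)^l}\right)^{C}.
\end{equation}
\end{prop}

\paragraph{Proof}
We build one signal along which the positions at $n$ instants are independent functions of the initial state, and then perturb it at those instants.

\emph{Step 1: a short signal escapes any small subspace.}
Let $\cV$ be as in the definition. By richness and the Hahn--Banach theorem, there are a word function $f=Y_{j_1}\cdots Y_{j_\nu}y_i$ with $\nu\le l$, and a linear form $\ell$ vanishing on $\cV$, such that $|\ell|\le\norm{\cdot}_1$ and $\ell(f)\ge\eta$. We extend $\ell$ by complex linearity, which at most doubles its norm. With $\delta=\tau_0/(nl)$, put
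$$\psi_s=e^{s_\nu\delta Y_{j_\nu}}\circ\dots\circ e^{s_1\delta Y_{j_1}},\qquad F(s)=\ell(y_i\circ\psi_s),\qquad F_{\max}=\max_{[0,1]^\nu}|F|,$$
where $e^{tY}$ denotes the flow of $Y$. The function $F$ is holomorphic and bounded by $C$ on $\{\max_k|s_k|<2\}$, and its Taylor coefficient of $s_1\cdots s_\nu$ is $\delta^\nu\ell(f)$. Let $F_\nu$ be its homogeneous part of degree $\nu$. For $s\in\{0,1\}^\nu$, inequality \eqref{two} and Cauchy's estimate, applied to $\lambda\mapsto F(\lambda s)$, give $|F_\nu(s)|\le CF_{\max}^c$. The constants do not depend on $\nu$. By inclusion--exclusion,
$$\delta^\nu\ell(f)=\sum_{s\in\{0,1\}^\nu}(-1)^{\nu-|s|_1}F_\nu(s)\le2^\nu CF_{\max}^c.$$
Hence $F_{\max}\ge\eta_1$, where $\eta_1$ has the form of the right-hand side of \eqref{form}. So for some $s\in[0,1]^\nu$, the function $y_i\circ\psi_s$ is at $\norm{\cdot}_1$-distance at least $\eta_1$ from $\cV$. The map $\psi_s$ is the flow of a piecewise constant signal of duration at most $\tau_0/n$.

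\emph{Step 2: concatenation.}
Start from $t_0=0$ and $\phi_0=\mathrm{id}$. Suppose that $\phi_{j-1}$ and $h_1,\dots,h_{j-1}$ have been built, with $j\le n$. Apply Step 1 to the span of the functions $h_k\circ\phi_{j-1}^{-1}$, $k<j$, and append the resulting signal. This yields a time $t_j\le j\tau_0/n$, the flow $\phi_j=\psi_s\circ\phi_{j-1}$ up to that time, and a function $h_j=y_{i_j}\circ\phi_j$. Let $a^*$ be the full signal, extended by $a^0$ on $[t_n,\tau]$.

We have $\phi_{j-1}^{-1}(Q_1)\subset Q_2$, and the $P$-component of $\phi_{j-1}^{-1}$ does not depend on $\zeta$. The chain rule thus gives $\norm{h\circ\phi_{j-1}^{-1}}_1\le C\norm{h}_2$. So $h_j$ is at $\norm{\cdot}_2$-distance at least $c\eta_1$ from the span of its predecessors, while $\norm{h_j}_3\le C$. Let $E$ be given by Lemma \ref{half}(a), and let $\Sigma=\{\beta\in E\mid|\beta|_1=1\}$. For $\beta\in\Sigma$, the function $h_\beta=\sum\beta_jh_j$ satisfies $\norm{h_\beta}_2\ge c\eta_1^2/n^2$ and $\norm{h_\beta}_3\le C$. Applying \eqref{two} to the components of $\nabla_\zeta h_\beta$, in each of the nine variables in turn, we find a real point $z_\beta\in Q_2$, hence in $\cK$, with
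$$|\nabla_\zeta h_\beta(z_\beta)|\ge\kappa.$$
Here $\kappa\le1$ does not depend on $\beta$, and again has the form of the right-hand side of \eqref{form}.

\emph{Step 3: pulses.}
Let $y(t)$ and $\zeta(t)$ denote the solution for the signal $a^*$, as functions of the initial state, and let $M_t=\partial\zeta(t)/\partial\zeta$. This matrix is symplectic, and $M_t$, $M_t^{-1}$ and $\dotex M_t$ are bounded by $C$ on $\cK$. The formula for the inverse of a symplectic matrix gives, for $v\in\RR^3$,
$$M_t^{-1}\begin{pmatrix}0\\v\end{pmatrix}=J\,\nabla_\zeta\big(v\cdot y(t)\big),\qquad J=\begin{pmatrix}0&-I_3\\I_3&0\end{pmatrix}.$$
Consequently, if $v$ is a signal with $\norm{v}_{L^1}\le1$ and $a^*+\rho v$ is admissible, the final value of $\zeta$ for this signal is
\begin{equation}\label{var}
\zeta(\tau)+\rho\,M_\tau J\,\nabla_\zeta\int_0^\tau v(t)\cdot y(t)\,dt+O(\rho^2).
\end{equation}
The remainder is uniform, since Gronwall's lemma bounds the first and second derivatives of the trajectory in $\rho$ by $C\norm{v}_{L^1}$ and $C\norm{v}_{L^1}^2$.

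With $(e_i)$ the canonical basis of $\RR^3$ and $w=c_1\kappa\le\tau/2$, put
$$v_\beta=\frac1w\sum_{j=1}^n\beta_j\,e_{i_j}\mathbf 1_{[t_j,t_j+w]},\qquad u_\beta=(0,\,a^*+\rho v_\beta),\qquad\rho=c_2\kappa.$$
Then $\norm{v_\beta}_{L^1}\le1$ and $\norm{v_\beta}_{L^\infty}\le1/w$. Since $M_t$ is Lipschitz in $t$, the gradient $\nabla_\zeta\int v_\beta\cdot y\,dt$ differs from $\nabla_\zeta h_\beta$ by at most $Cw$. We fix $c_1$ so that $Cw\le\kappa/2$. For $c_2\le c_1\bar a/2$ the signal $u_\beta$ is admissible. By \eqref{var}, the final values of $\zeta$ obtained from $z_\beta$ with $u_\beta$ and $u_{-\beta}$ differ by at least $c\rho\kappa-C\rho^2$. For $c_2$ small enough, this is at least a constant times $\kappa^2$. Both trajectories have the same $P_\tau$, so their final extended poses also differ by at least $c\kappa^2$.

\emph{Step 4: antipodal signals.}
Consider a scheme of size $N\le n/4-1$. By Whitney's theorem $\cM$ embeds in $\RR^{2N+1}$, and $2N+1\le n/2-1$, which is the dimension of the sphere $\Sigma$. The Borsuk--Ulam theorem gives $\beta\in\Sigma$ with $\Pi(u_\beta)=\Pi(u_{-\beta})$. From $z_\beta$ the scheme makes the same prediction for both signals, so $2\eps\ge c\kappa^2$. This is \eqref{form} after increasing $C$. $\blacksquare$

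\subsection{Only Affine Fields Admit Exact Preintegration}\label{sec:nonaffine}

\begin{prop}\label{infinite}
Let $\cO_0=\{f\in\cO\mid\nabla_\zeta f=0\}$. If $g$ is not affine, then $\cO/\cO_0$ has infinite dimension.
\end{prop}
\paragraph{Proof}
Suppose the dimension is finite. The elements of $\cO$ are polynomials in $p$, so their degrees in $p$ are bounded. Now $D^l\partial_{y_i}W$ equals $(p\cdot\partial_y)^l\partial_{y_i}W$ plus terms of degree less than $l$ in $p$. Hence all derivatives of $U$ of high order vanish, and $U$ is a polynomial. Let $k\ge3$ be its degree and $U_k$ its leading homogeneous part.

Give weight $2$ to $y$, weight $k$ to $p$ and weight $0$ to $P$. The operator $D_0=p\cdot\partial_y+\nabla_y(U_k(Py))\cdot\partial_p$ raises weights by exactly $k-2$, and $D-D_0$ raises them by less. So $D_0^ly_i$ is the component of weight $2+l(k-2)$ of $D^ly_i$. Weights are bounded on $\cO$, so $D_0^ly=0$ for large $l$. Taking $P=I_3$, we see that every solution of $\ddot y=\nabla U_k(y)$ is a polynomial in time.

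Let $v$ maximize $|U_k|$ on the unit sphere. Then $\nabla U_k(v)=\lambda v$ with $\lambda=kU_k(v)\neq0$, and $y=x(t)v$ is a solution whenever $\ddot x=\lambda x^{k-1}$. Comparing degrees shows that no non-zero solution of this equation is a polynomial, a contradiction. $\blacksquare$

\paragraph{Proof of Theorem \ref{main}(ii)}
Let $n$ be a positive multiple of $4$. By Proposition \ref{infinite} there are $2n$ word functions that are independent modulo $\cO_0$. By analyticity, none of their non-trivial combinations has zero seminorm $\norm{\cdot}_1$. Lemma \ref{half}(b) shows that the system is $(n,l,\eta)$-rich for some $l$ and some $\eta>0$. By Proposition \ref{error}, $N(\eps)\ge n/4$ for all small enough $\eps\ge0$. $\blacksquare$

\section{Preintegration in the field of a planet}\label{sec4}

From now on the field is planetary. We choose the local coordinates $(\theta_1,\theta_2,\theta_3)$ on $SO(3)$ as follows. If $\fs$ is a line spanned by a unit vector $\be$, then $(\theta_1,\theta_2)$ are analytic local coordinates of the point $P^T\be$ of the sphere. Otherwise the coordinates are arbitrary. Let $s=3-\dim\fs$. In all cases, the fields $\partial_\xi$ with $\xi\in\fs$ span the tangent spaces to the level sets of $(\theta_1,\dots,\theta_s)$. They annihilate $W$, which thus depends locally only on $\theta_1,\dots,\theta_s$ and $y$.

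If $d<9$, then $s=d-6$ and $\Omega\in\fs$, so the $Y_j$ preserve the functions of $\theta_1,\dots,\theta_s$ and $\zeta$. Hence, whatever the value of $d$, the elements of $\cO$ are locally functions of the $d$ variables $\theta_1,\dots,\theta_{d-6},\zeta$.

\subsection{A Scheme of Size $O(\log^d(1/\eps))$}

\paragraph{Proof of the upper bound in Theorem \ref{main}(iii)}
The field $g$ extends holomorphically to a complex neighborhood of the compact set of visited positions. By Gronwall's lemma, each point of $\cK$ is the center of a complex polydisc, independent of $u\in\cU$, on which the map $z\mapsto\zeta_\tau$ defined by \eqref{ham} is holomorphic and bounded uniformly in $u$.

Suppose $d<9$, and replace $R_0$ by $e^{\xi_\times}R_0$ with $\xi\in\fs$ small, keeping the initial $\zeta$. Then $P_t$ becomes $e^{(\Gamma_t\xi)_\times}P_t$, and $\Gamma_t\xi\in\fs$. The equations for $\zeta$ are therefore unchanged near the trajectory. So in all cases $\zeta_\tau$ depends only on $d$ of the nine coordinates.

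Cover $\cK$ by finitely many of the concentric polydiscs of half the radius. Let $\Pi(u)$ consist of $R^\upsilon_\tau$ and of the Taylor coefficients of $\zeta_\tau$, up to order $k$, at their centers. These are $O(k^d)$ numbers, and they depend continuously on $u$ by Gronwall's lemma and Cauchy's formula. The Taylor polynomials give $\zeta_\tau$ within $C2^{-k}$ on $\cK$. Since $P_\tau=\Gamma_\tau R_0$ is known, we recover $\bT_\tau$ within $C2^{-k}$. It suffices to take $k$ of order $\log(1/\eps)$. $\blacksquare$

\medskip
These coefficients solve the variational equations of \eqref{ham}, so they can be updated as the measurements arrive.

\subsection{Taylor Series of the Observation Space}

For the lower bound we must show that $\cO$ contains many functions of all $d$ variables. We begin with functions of position. By the $k$-jet of a function we mean its Taylor polynomial of order $k$.

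\begin{lem}\label{jets}
Let $\cF_U$ be the smallest vector space of functions on $\cD$ that contains $1$, the coordinates $X_i$ and the $\partial_iU$, and is stable under $f*h=\nabla f\cdot\nabla h$. At every point of a dense open subset of $\cD$, each $3$-jet is that of an element of $\cF_U$.
\end{lem}
\paragraph{Proof}
The space is stable under $\partial_i=X_i*$. First take $U_0=\mu/|X|$ and a unit vector $X^0$. We have
$$\sum_i\partial_iU_0*\partial_iU_0=6\mu^2|X|^{-6},\qquad|X|^{-j}*|X|^{-k}=jk\,|X|^{-j-k-2}.$$
Hence $\cF_{U_0}$ contains $|X|^{-6}\chi(|X|^{-8})$ for every polynomial $\chi$. Taking for $\chi$ the $7$-jet of $x^{-3/2}$ at $x=1$, we obtain an element with the same $7$-jet at $X^0$ as $|X|^6$.

The function $|X|^6$ is a positive multiple of $\int_{S^2}(v\cdot X)^6dv$. So for a non-zero cubic form $K$, the number $K(\partial)^2|X|^6$ is a positive multiple of $\int_{S^2}K^2$. Thus $K\mapsto K(\partial)|X|^6$ is injective on cubic forms, hence bijective. The third and fourth derivatives of $|X|^6$ therefore span the cubic and quadratic forms, and $\cF_{U_0}$ realizes all $3$-jets at $X^0$.

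Choose $20$ iterated $*$-products of the generators whose $3$-jets at $X^0$ are independent for $U_0$. As $\lambda\to\infty$, the harmonic functions $U_\lambda(X)=\lambda U(\lambda X)$ converge to $U_0$ near $X^0$ with all their derivatives. So the same products formed with $U_\lambda$ have independent $3$-jets at $X^0$ for large $\lambda$. Each such product satisfies $f[U_\lambda](X)=\lambda^kf[U](\lambda X)$ for some integer $k$. The determinant of the $3$-jets of the $f[U]$ is thus non-zero at $\lambda X^0$. It is analytic on the connected set $\cD$, so it is non-zero on a dense open subset. $\blacksquare$

\medskip
We next bring in the orientation variables. We give spaces of formal power series the topology of coefficientwise convergence. A series lies in the closure of a subspace exactly when each of its jets is the jet of an element of that subspace. We will use the fact that \emph{deleting a set of coefficients maps closed subspaces onto closed subspaces}. Indeed, the series are the linear forms on the space of finitely supported sequences, and the closed subspaces are the annihilators of subspaces $S$ of that space. Deleting coefficients is restriction to a subspace $S'$, and a form on $S'$ that vanishes on $S\cap S'$ extends to a form that vanishes on $S$.

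\begin{lem}\label{formal}
Let $\theta$ be a finite, possibly empty, list of variables. Let $\cN\subset\RR[[\theta,q]]$ be a closed subspace that contains $1,q_1,q_2,q_3$ and is stable under $f*h=\nabla_qf\cdot\nabla_qh$. Assume that:
\begin{enumerate}
\item[(a)] the series $f|_{\theta=0}$, $f\in\cN$, realize all $3$-jets in $q$;
\item[(b)] if $\xi$ and $b$ are constant vectors such that $(\xi\cdot\partial_\theta+b\cdot\partial_q)f|_{\theta=0}$ is independent of $q$ for every $f\in\cN$, then $\xi=0$.
\end{enumerate}
Then $\cN=\RR[[\theta,q]]$.
\end{lem}
\paragraph{Proof}
Let $\cA=\RR[[q]]$, and let $\cN_0$ and $\cN_1$ be the truncations of $\cN$ at orders $0$ and $1$ in $\theta$. Both are closed and stable under the truncated product $*$.

\emph{Order 0.} By (a), each monomial of degree at most $3$ is the lowest homogeneous part of an element of $\cN_0$. A monomial of degree at least $4$ in three variables can be written $q_iq^\gamma$ with $\gamma_i\ge1$, and $q_i^3*q^\gamma=3\gamma_i\,q_iq^\gamma$. By induction every monomial is such a lowest part. Since $\cN_0$ is closed, $\cN_0=\cA$.

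\emph{Order 1.} We compute modulo terms of order two in $\theta$. Let $\cI$ be the set of elements of $\cN_1$ that vanish at $\theta=0$. Pick $f=\frac12|q|^2+\varphi\in\cN_1$ with $\varphi$ linear in $\theta$, and let $\varphi_k$ be the part of $\varphi$ of degree $k$ in $q$. On $\cI$, the operator $f*$ is the Euler operator $\mathcal E=q\cdot\partial_q$. A closed subspace that is stable under $\mathcal E$ contains the $q$-homogeneous parts of its elements, as one sees by applying interpolation polynomials in $\mathcal E$. Since $f*f-2f=2(\mathcal E-1)\varphi$ lies in $\cI$, so does $\varphi_k$ for $k\ne1$. Hence $\frac12|q|^2+\varphi_1\in\cN_1$.

Write $\varphi_1=-q\cdot H\theta$ for a matrix $H$, and put $\tilde q=q-H\theta$, so that $\frac12|\tilde q|^2\in\cN_1$. The product $*$ has the same expression in the coordinates $(\theta,\tilde q)$. Thus $\cN_1$ is stable under the Euler operator of $\tilde q$, and contains the $\tilde q$-homogeneous parts of its elements. The part of degree one of $q_i$ is $\tilde q_i$. That of $h\in\cN$ is $\sum_i\tilde q_i\big(\partial_{q_i}h(0)+\lambda_{h,i}(\theta)\big)$, with the linear forms
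$$\lambda_{h,i}(\xi)=(\xi\cdot\partial_\theta+H\xi\cdot\partial_q)\,\partial_{q_i}h(0).$$
Therefore $\sum_iq_i\lambda_{h,i}(\theta)\in\cI$. Because $\cN_0=\cA$, the space $\cI$ is stable under $*$-multiplication by $\cA$. Multiplying by $q_i^2/2$ gives $q_i\lambda_{h,i}(\theta)\in\cI$, and multiplying this by an arbitrary series gives $\lambda_{h,i}(\theta)\cA\subset\cI$.

Suppose that all the $\lambda_{h,i}$ vanish at $\xi$. As $\cN$ is stable under $\partial_q$, all the $q$-derivatives of positive order of $(\xi\cdot\partial_\theta+H\xi\cdot\partial_q)h|_{\theta=0}$ vanish at $0$, for every $h\in\cN$. Then $\xi=0$ by (b). So the $\lambda_{h,i}$ span all linear forms, and $\theta_j\cA\subset\cN_1$ for each $j$.

\emph{Higher orders.} For $h\in\cA$ we have
$$\big(\theta_jq_1+O(\theta^2)\big)*\big(\theta^\gamma h+O(\theta^{|\gamma|+1})\big)=\theta_j\theta^\gamma\partial_{q_1}h+O(\theta^{|\gamma|+2}).$$
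By induction, for all $\gamma$ and $h$ the space $\cN$ contains an element $\theta^\gamma h+O(\theta^{|\gamma|+1})$. As $\cN$ is closed, the lemma follows. $\blacksquare$

\medskip
We now choose the interior point $z_*$ of $\cK$ so that its position $P_*y_*$ lies in the dense open set of Lemma \ref{jets}. Let $\theta=(\theta_1,\dots,\theta_{d-6})$, and let $\bar\cO\subset\RR[[\theta,q,\pi]]$ be the closure of the space of Taylor series at $z_*$ of elements of $\cO$. By continuity, $\bar\cO$ is stable under $D$ and the Poisson bracket.

\begin{prop}\label{generators}
Each of the monomials
\begin{equation}\label{list}
q_1q_2q_3,\qquad q_i^2\pi_i,\qquad\theta_jq_1\pi_1,\qquad\pi_i^2\qquad(1\le i\le3,\ 1\le j\le d-6)
\end{equation}
is the lowest homogeneous part of the Taylor series at $z_*$ of an element of $\cO$.
\end{prop}
\paragraph{Proof}
Let $\cN\subset\RR[[\theta_1,\dots,\theta_s,q]]$ be the closure of the space generated under $*$ by $1$, the $y_i$ and the $\partial_{y_i}W$. By Lemma \ref{bracket}, $\cN\subset\bar\cO$. Since $*$ is invariant under rotations, the generated space restricts at $P=P_*$ to $\{f(P_*\,\cdot)\mid f\in\cF_U\}$. So $\cN$ satisfies condition (a) of Lemma \ref{formal}.

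To check (b), let $(\xi,b)$ be as in that condition and apply it to the $\partial_{y_i}W$. The direction $\xi$ is that of an infinitesimal rotation $P\mapsto e^{t\xi'_\times}P$ at $P_*$, where $\xi'\in\fs$ only if $\xi=0$. With $b'=P_*b$, we find that
$$X\mapsto(\xi'\times X+b')\cdot\nabla U(X)$$
has constant gradient near $P_*y_*$, so it is affine on $\cD$. The gradient estimate for harmonic functions gives $\nabla U=-\mu X/|X|^3+O(|X|^{-4})$. Our affine function therefore equals $-\mu\,b'\cdot X/|X|^3+O(|X|^{-3})$ at infinity. It tends to zero, so it vanishes, and this forces $b'=0$. Hence $\xi'\in\fs$ and $\xi=0$.

Lemma \ref{formal} now gives $\RR[[\theta_1,\dots,\theta_s,q]]\subset\bar\cO$. From $D^2(q_i^2/2)=p_i^2+q_i\partial_{y_i}W$ we get $p_i^2\in\bar\cO$. As $1,p_i\in\cO$, we also get $\pi_i^2\in\bar\cO$.

We claim that $\RR[[\theta,q]]\subset\bar\cO$. This is already proved if $s=d-6$. In the only other case, $\fs=\RR\be$ and $\Omega\times\be\ne0$. For $f\in\RR[[\theta_1,\theta_2,q]]$ we then have
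$$\partial_\Omega f=Df-\{f,|p|^2/2\}\in\bar\cO.$$
The space $\cN'=\bar\cO\cap\RR[[\theta_1,\theta_2,\theta_3,q]]$ is closed, contains $\cN$, and is stable under $*$ by Lemma \ref{bracket}. It contains the components of $q_1P^T\be$ and of $\partial_\Omega(q_1P^T\be)=q_1P^T(\Omega\times\be)$. The map $P\mapsto(P^T\be,P^T(\Omega\times\be))$ is an immersion of $SO(3)$, so $\cN'$ satisfies (b) in the three variables $\theta_j$. A second application of Lemma \ref{formal} proves the claim.

Finally $\{q_i^3,\pi_i^2\}=6q_i^2\pi_i$ and $\{\theta_jq_1^2,\pi_1^2\}=4\theta_jq_1\pi_1$. So all the monomials \eqref{list} lie in $\bar\cO$, and each has the same $3$-jet as an element of $\cO$. $\blacksquare$

\subsection{The Exponent is Optimal}

\paragraph{Proof of the lower bound in Theorem \ref{main}(iii)}
Fix, once and for all, an element of $\cO$ for each monomial \eqref{list}, as in Proposition \ref{generators}. We have $\{\pi_i^2,h\}=-2\pi_i\partial_{q_i}h$ for all $h$, and for $h$ independent of $\pi$
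$$\{q_i^2\pi_i,h\}=-q_i^2\partial_{q_i}h,\qquad\{\theta_jq_1\pi_1,h\}=-\theta_jq_1\partial_{q_1}h.$$
Let $k\ge2$ be even, and consider the $k^d$ monomials $\fm=\theta^\gamma q^\sigma\pi^\nu$ whose $d$ exponents all lie in $\{1,\dots,k\}$. Starting from $q_1q_2q_3$, brackets with the $q_i^2\pi_i$ lead to $q^{\sigma+\nu}$, brackets with the $\theta_jq_1\pi_1$ then lead to $\theta^\gamma q^{\sigma+\nu}$, and brackets with the $\pi_i^2$ lead to $\fm$. This takes at most $12k$ brackets, and each one multiplies the coefficient by a non-zero integer.

Perform the same brackets on the fixed elements of $\cO$. The lowest part of a bracket is the bracket of the lowest parts whenever the latter is non-zero. We thus obtain $f_\fm\in\cO$ whose lowest part is a non-zero integer multiple of $\fm$. By Lemma \ref{bracket}, each step applies one of finitely many fixed combinations of products of the $Y_j$. So $f_\fm$ is a combination of word functions of length at most $Ck$, with coefficients whose absolute values sum to at most $C^k$.

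A word function $f$ of length $l$ satisfies $\norm{f}_1\le(C(l+1))^{l+1}$, by Cauchy's estimate on $l+1$ equally spaced polydiscs between $Q_1$ and $Q_2$. Hence $\norm{f_\fm}_1\le e^{Ck\log k}$. Order the $f_\fm$ by non-increasing degree of $\fm$. The Taylor coefficient of $\fm$ is a linear form that vanishes on the predecessors of $f_\fm$ and has modulus at least $1$ on $f_\fm$. Since $\fm$ is divisible by $q_1$ and has degree at most $9k$, Cauchy's estimate bounds this form by $C^k\norm{\cdot}_1$. So $f_\fm$ is at distance at least $C^{-k}$ from the span of its predecessors.

By Lemma \ref{half}(b), for each subspace $\cV$ of dimension less than $k^d/2$, some $f_\fm$ is at distance at least $e^{-Ck\log k}$ from $\cV$. After increasing $C$, the same is true of one of the word functions that make up $f_\fm$. The system is therefore $(k^d/2,\,Ck,\,e^{-Ck\log k})$-rich at $z_*$, and $k^d/2$ is a multiple of $4$. Proposition \ref{error} gives a constant $C_1$, independent of $k$, such that
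$$\eps<e^{-C_1k\log k}\quad\Longrightarrow\quad N(\eps)\ge k^d/8.$$
For small $\eps$, the largest even $k$ that satisfies the left-hand inequality is at least $c\log(1/\eps)/\log\log(1/\eps)$. This proves \eqref{bounds}. $\blacksquare$

\begin{rem}
The lower bounds concern signals in continuous time. If the signals are restricted to a fixed number of samples, storing all of them is of course an exact scheme. Moreover \eqref{bounds} is asymptotic, and we have not estimated its constants for a particular vehicle. At the accuracy of a given sensor, a small scheme such as that of Proposition \ref{exact} may well suffice.
\end{rem}

\section{Conclusion}

Exact preintegration on a rotating Earth extends from uniform to affine gravity, with $3+3m$ quantities and no fewer, and it extends to no other analytic potential. In the field of a planet, every positive accuracy can still be reached. The necessary size grows as a power of the number of required digits, and this power is 6, 8 or 9 according to the symmetry of the field. Storing Taylor coefficients of the flow is optimal among continuous schemes up to a factor $O((\log\log(1/\eps))^d)$. We do not know whether this factor can be removed.

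\end{document}
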